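# Data-Dependent Weighting for Machine Learning under Long-Range Dependence: Two Known Means Restore the Root-$n$ Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best almost-sure learning exponent for long-range dependent data when a given number of population means is known. The observations are an unknown, possibly noisy, function of a finite window of a stationary Gaussian sequence, whose unknown covariance varies smoothly with index $-\alpha$, $0<\alpha<1$. Empirical averages then contain about $1/\alpha$ uncorrelated Hermite components larger than $n^{-1/2}$. We prove that the means of two statistics, such as the first two moments of one monotone feature, suffice to remove all of them, however small $\alpha$ is. A single rule, which knows neither the model nor the loss, produces nonnegative, asymptotically uniform sample weights under which empirical risk minimization has parameter error at most $n^{-1/2+o(1)}$ almost surely. Under explicit nondegeneracy conditions, the optimal exponent over all learning rules is $-\alpha/2$ with no known mean, $-\min(\alpha,1/2)$ with one, and $-1/2$ with two. The main step is a rigidity theorem for product moments of Gaussian functionals at distant times.

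## 1. Introduction

Long-range dependence makes learning slow. If correlations decay like $x^{-\alpha}$ with $0<\alpha<1$, an empirical average typically converges at the rate $n^{-\alpha/2}$. For $\alpha=0.2$, halving the error takes about a thousand times more data. It is natural to ask whether a learner can repair this by weighting the sample.

Moldavskaya (2026b) studied this question for empirical risk minimization (ERM) with deterministic, regularly varying weights. There the observation $Z_t$ is a function of a finite window of a long-memory Gaussian sequence $X$. The weights change the iterated-logarithm constant but leave the exponent unchanged, and the leading error is a single Hermite sum shared by all coordinates. Data-dependent weights were left open.

We ask what data-dependent weights, or any other procedure, can achieve. The shared Hermite sum suggests a remedy. Suppose that the population mean of some statistic $h(Z_t)$ is known; we call such a statistic an *anchor*. Its sample error reveals the leading sum, which the weights can then cancel.

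The difficulty is that there are many such sums. Let $k$ be the largest integer with $k\alpha<1$, and let $H_q$ be the $q$th Hermite polynomial. Up to a remainder of size $n^{-1/2+o(1)}$,

$$
\frac1n\sum_{t=1}^nF(Z_t)-\mathbb EF(Z_0)\approx\sum_{q=1}^k\mathcal J_q(F)\,\frac1n\sum_{t=1}^nH_q(X_t),\tag{1.1}
$$

and the $q$th Hermite average has exponent $-q\alpha/2$. Used as control variates, $\nu$ anchors cancel $\nu$ terms and in general leave the next. This count suggests that about $1/\alpha$ anchors are needed. We show that two are enough.

Expansions of type (1.1) are due to Ho and Hsing (1996) and, for $M$-estimators, Koul and Surgailis (1997). Betken and Düker (2022) use them for confidence regions under monotone subordination. For Gaussian observations, standardization removes the first two terms (Beran and Ghosh, 1991). Optimal deterministic weights for the mean go back to Adenstedt (1974), and iterated-logarithm constants for weighted sums are studied by Moldavskaya (2026a, c). Root-$n$ rates hold for parametric Gaussian spectra (Fox and Taqqu, 1986) but can be lost under a nonlinear transformation (Giraitis and Taqqu, 1999; Bai and Taqqu, 2018). In regression with an independent random design, Efromovich (1999) confines the effect of long memory to the mean level.

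Weighting a sample to match known means is the idea of calibration and empirical likelihood (Deville and Särndal, 1992; Qin and Lawless, 1994), and block weights appear in Kitamura (1997). We use both ideas. Our additional constraint is that the weighted sample should have the product moments of *some* Gaussian functional. This constraint replaces the missing $k-2$ anchors.

Our results are the following.

1. With two anchors, one weighting rule estimates the mean of every square-integrable statistic with almost-sure error at most $n^{-1/2+o(1)}$ (Theorem 5.1). The rule does not know the transformation, the window length, the covariance or $\alpha$. The transformation need not be invertible.

2. ERM with these weights has parameter error at most $n^{-1/2+o(1)}$ and excess risk at most $n^{-1+o(1)}$ (Theorem 5.3). The same weights serve every smooth loss.

3. For nondegenerate problems with $\nu=0,1,2$ anchors, the optimal pathwise exponents over all learning rules are
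$$
\mathfrak e_0=-\frac\alpha2,\qquad \mathfrak e_1=-\min\Bigl(\alpha,\frac12\Bigr),\qquad \mathfrak e_2=-\frac12\tag{1.2}
$$
(Theorem 6.1 and Corollary 6.2). In particular, one anchor is not enough when $\alpha<1/2$.

The reason for the number two is as follows. To leading order, the Hermite sums add a constant to each empirical $j$-point moment at distant times. For $j=1$ this resembles a change of mean, and for $j=2$ a change of covariance. For $j\ge3$, no change of the transformation or of the covariance can imitate it.

Section 2 gives the model and Section 3 the reduction (1.1). Section 4 proves rigidity, Section 5 constructs the weights, and Section 6 proves the lower bounds. Section 7 contains examples and Section 8 discusses the scope.

## 2. Weighted empirical risk minimization with known means

### 2.1. Learning model

Let $X=\{X_t\}_{t\in\mathbb Z}$ be stationary Gaussian with mean zero, variance one and covariance $\rho$. Let $\{\varepsilon_t\}$ be i.i.d. and independent of $X$. For a fixed $r\ge0$ and a measurable map $\Phi$, the observations are

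$$
Z_t=\Phi(\mathbf X_t,\varepsilon_t),\qquad \mathbf X_t=(X_t,\dots,X_{t-r}).
$$

Without the noise $\varepsilon_t$, this is the model of Moldavskaya (2026b).

For a loss $\ell$ on $\Theta\subset\mathbb R^p$, let $\theta_0$ minimize $R(\theta)=\mathbb E\ell(\theta;Z_0)$. Given weights $w_{n,t}$ computed from $Z_1,\dots,Z_n$, let $\widehat\theta_n$ be a measurable minimizer of $\sum_{t\le n}w_{n,t}\ell(\theta;Z_t)$.

A *learning rule* is any sequence of measurable maps $T_n=T_n(Z_1,\dots,Z_n)\in\mathbb R^p$. Its pathwise exponent is

$$
\mathfrak e(T)=\limsup_{n\to\infty}\frac{\log\|T_n-\theta_0\|}{\log n}.
$$

### 2.2. Low-frequency coefficients

We shall always have $\rho(x)\to0$, so every finite subvector of $X$ is nondegenerate (Brockwell and Davis, 1991, Proposition 5.1.1). Let $F$ be a square-integrable function of finitely many $X_t$ and $\varepsilon_t$, and let $F_t$ denote its time shift. The $q$th Wiener chaos of $\mathbb E[F\mid X]$ is a unique linear combination of Wick monomials ${:}X_{t_1}\cdots X_{t_q}{:}$. Define $\mathcal J_q(F)$ as the sum of its coefficients. Vector-valued functions are treated coordinatewise.

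We use three standard facts; see Janson (1997) for the first two.

- The expectation of a product of Wick monomials is the sum, over pairings with no pair inside one monomial, of the products of the paired covariances.
- On Gaussian polynomials of bounded degree, each $L^m$ norm with $m<\infty$ is bounded by a constant times the $L^2$ norm.
- For nonsingular $\Sigma$ and $m<\infty$, the likelihood ratio of $N(\mathbf s,\Sigma')$ to $N(0,\Sigma)$ is a smooth $L^m$-valued function of $(\mathbf s,\Sigma')$ near $(0,\Sigma)$. Hence $\mathbb EF$ is smooth in the mean and covariance.

Let $Y$ be the linear combination of the Gaussian arguments of $F$ that has covariance one with each of them. The likelihood ratio of the shift by $s\mathbf 1$ is $\sum_qs^q{:}Y^q{:}/q!$, so

$$
\mathbb EF(X+s\mathbf 1,\varepsilon)=\mathbb EF+\sum_{q\ge1}\mathcal J_q(F)s^q.\tag{2.1}
$$

### 2.3. Probabilistic assumptions

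Write $\Delta$ for the backward difference and $\phi(y)=|y|^{-\alpha}$.

**(P1) Smooth long memory.** We have $\rho(x)\sim x^{-\alpha}L_0(x)$, where $0<\alpha<1$ and $L_0>0$ is slowly varying. For every $d\ge1$, $x^d\Delta^d\rho(x)/\rho(x)\to\phi^{(d)}(1)$ as $x\to\infty$.

Since the means of the anchors are known, we subtract them. We write $\mathcal J_q(h)$ for $\mathcal J_q(h(Z_0))$.

**(P2) First anchor.** The learner has a function $h_1$ such that $h_1(Z_0)$ is centered, has moments of all orders, and satisfies $\mathcal J_1(h_1)\ne0$.

**(P3) Second anchor.** The learner also has a function $h_2$ such that $h_2(Z_0)$ is centered, has moments of all orders, and satisfies $\mathcal J_1(h_1)\mathcal J_2(h_2)\ne\mathcal J_2(h_1)\mathcal J_1(h_2)$.

"With $\nu$ anchors" means that the first $\nu$ of (P2), (P3) hold. The next condition is used only for lower bounds.

**(P4) Spectral lower bound.** The sequence $X$ has a spectral density $f$ with $\inf f>0$ and $f(\lambda)\ge c|\lambda|^{\alpha-1}L_0(1/|\lambda|)$ near zero, for some $c>0$.

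Fractional Gaussian noise with long memory satisfies (P1) and (P4). So do long-memory FARIMA sequences whose polynomials have no roots on the unit circle. We use Potter's bound and Karamata's theorem as in Bingham, Goldie and Teugels (1987).

### 2.4. Learning assumptions

These are the learning conditions of Moldavskaya (2026b).

**(L1)** The set $\Theta$ is compact, and $R$ has a unique minimizer $\theta_0$, which is interior.

**(L2)** The loss is twice continuously differentiable in $\theta$ on a ball $\Theta_0$ around $\theta_0$.

**(L3)** Some $\Xi(Z_0)\in L^2$ bounds $|\ell|$ and the Lipschitz constant of $\ell$ on $\Theta$. It also bounds the gradient, the Hessian and the Lipschitz constant of the Hessian on $\Theta_0$.

**(L4)** The matrix $V=\nabla^2R(\theta_0)$ is positive definite.

The score $g(z)=\nabla_\theta\ell(\theta_0;z)$ is then centered and square integrable.

## 3. Finite-lag reduction to the long-memory chaoses

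### 3.1. Variance of the remainder

Recall that $k\alpha<1\le(k+1)\alpha$. Put

$$
\mathcal R_t(F)=F_t-\mathbb EF-\sum_{q=1}^k\mathcal J_q(F)H_q(X_t).
$$

The next lemma makes the covariance cancellation of Moldavskaya (2026b, Lemma 3.1) quantitative and applies it to all orders $q\le k$.

**Lemma 3.1 (Variance bound).** *Assume (P1). Let $F$ involve only times in $[-\Lambda,\Lambda]$, where $\Lambda\ge1$. Suppose it has at most $D$ Gaussian arguments, with covariance matrix at least $\lambda_0I$, $\lambda_0>0$. Then, for $\eta>0$ and $b\ge1$,*

$$
\mathbb E\Bigl(\frac1b\sum_{t=1}^b\mathcal R_t(F)\Bigr)^2\le C\Lambda b^{\eta-1}\|F\|_2^2,\qquad C=C(\rho,D,\lambda_0,\eta).
$$

*Proof.* Take $\|F\|_2=1$. The eigenvalue bound makes all Wick coefficients of order at most $k$ bounded. Lags $|x|\le4\Lambda$ therefore contribute $O(\Lambda)$ to $\sum_{|x|\le b}|\operatorname{Cov}(\mathcal R_0,\mathcal R_x)|$.

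For $|x|>4\Lambda$, the variables $F_0$ and $F_x$ are independent given $X$, so we may replace $F$ by $\mathbb E[F\mid X]$. If $q\le k$, the $q$th chaos of $\mathcal R_0$ is a combination of Wick monomials whose coefficients sum to zero. By (P1), $|\Delta\rho(x)|\le C|x|^{-1-\alpha/2}$. Two of these monomials at lag $x$ thus have covariance

$$
q!\rho(x)^q+O(\Lambda|x|^{-1-\alpha/2}).
$$

The main terms cancel, and the errors sum to $O(\Lambda)$.

The chaoses above order $k$ contribute at most $\vartheta_x^{k+1}$, where $\vartheta_x$ is the largest canonical correlation between the two Gaussian vectors. Indeed, the cross-covariance operator on the $q$th chaos is the $q$th tensor power of that on the first. Since $\vartheta_x\le C\max_{|y|\le2\Lambda}|\rho(x+y)|$, we have $\vartheta_x^{k+1}\le C|x|^{\eta-1}$. The covariance sum is therefore $O(\Lambda+b^\eta)$. ∎

### 3.2. Block weights

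For $n\ge4$, put

$$
i=\lfloor\log_2n\rfloor,\qquad b=2^{\,i-\lfloor\sqrt i\rfloor},\qquad M=\lfloor n/b\rfloor-1.
$$

We call $i$ the *epoch* of $n$. Note that $b=n^{1-o(1)}$ and $2^{\lfloor\sqrt i\rfloor}-1\le M<2^{\sqrt i+1}$. Let $\overline F_l$ be the average of $F_t$ over the block $B_l=\{(l-1)b+1,\dots,lb\}$. Define

$$
\Pi_n=\Bigl\{\pi\in\mathbb R^M:\sum_l\pi_l=1,\ \max_l|M\pi_l-1|\le\frac1i\Bigr\},\qquad P_\pi F=\sum_{l=1}^M\pi_l\overline F_l.
$$

The associated sample weights are $w_{n,t}=\pi_l/b$ for $t\in B_l$, $l\le M$, and $w_{n,t}=0$ for $t>Mb$. They are nonnegative and sum to one. Uniformly over $\Pi_n$,

$$
n\sum_{t=1}^n(w_{n,t}-1/n)^2\longrightarrow0.\tag{3.1}
$$

Put $\mu_q(\pi)=P_\pi H_q(X_0)$ and $\mu(\pi)=(\mu_q(\pi))_{1\le q\le k}$.

Fix $F=F(Z_0)\in L^2$. By Lemma 3.1 and Chebyshev's inequality, the probability that some block of epoch $i$ has $|\overline{\mathcal R(F)}_l|>2^{(\eta-1/2)i}$ is at most $2^{-\eta i+o(i)}$. By Borel–Cantelli, almost surely,

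$$
\sup_{\pi\in\Pi_n}\Bigl|P_\pi F-\mathbb EF-\sum_{q=1}^k\mathcal J_q(F)\mu_q(\pi)\Bigr|\le\max_{l\le M}|\overline{\mathcal R(F)}_l|\le n^{-1/2+o(1)}.\tag{3.2}
$$

We next show that a learner who could see $X$ could cancel $\mu$ exactly. Write $A_t=h_1(Z_t)$.

**Lemma 3.2 (Oracle weights).** *Assume (P1). Almost surely, for all large $n$ there is $\pi^\circ\in\Pi_n$ with $\mu(\pi^\circ)=0$, and*

$$
\sup_{\pi\in\Pi_n}|\mu_q(\pi)|\le n^{-q\alpha/2+o(1)},\qquad 1\le q\le k.\tag{3.3}
$$

*Under (P2), also $M^{-1}\sum_l(\overline A_l)^2=n^{-\alpha+o(1)}$ almost surely.*

*Proof.* Let $v_q^2$ be the variance of a block average of $H_q(X_t)$. For $q\le k$, Karamata's theorem gives

$$
v_q^2\asymp b^{-2}\sum_{s,t\le b}|\rho(s-t)|^q\asymp\rho(b)^q.
$$

Let $Y_{l,q}$ be the average over $B_l$ divided by $v_q$. The vector $Y_l\in\mathbb R^k$ is centered with identity covariance.

If $|l-l'|\ge2$, all correlations between $B_l$ and $B_{l'}$ are at most $C\rho(b)|l-l'|^{-\alpha/2}$ in absolute value. A pairing contributing to $\operatorname{Cov}(Y_{l,q}Y_{l,q'},Y_{l',q}Y_{l',q'})$ has $q+q'$ pairs. At least one joins the two blocks, and at most $k$ lie inside either block. This covariance is therefore $O(|l-l'|^{-\alpha/2})$, as is $\operatorname{Cov}(Y_{l,q},Y_{l',q})$. Both are bounded for $|l-l'|\le1$.

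Put $\overline Y=M^{-1}\sum_lY_l$ and $\widehat\Sigma=M^{-1}\sum_lY_lY_l^\top$. The entries of $\overline Y$ and $\widehat\Sigma-I$ have $L^2$ norm $O(M^{-\alpha/4})$. They are Gaussian polynomials of degree at most $2k$, so the same bound holds in every $L^m$. By Markov's inequality, outside an event of probability $O(M^{-2})$,

$$
\|\overline Y\|\le M^{-\alpha/5},\qquad\|\widehat\Sigma-I\|\le\tfrac12,\qquad\max_l\|Y_l\|\le M^{\alpha/10}.
$$

These probabilities are summable over all pairs $(i,M)$ that occur. The three bounds thus hold almost surely for large $n$, and (3.3) follows.

Take $\pi_l^\circ$ proportional to $1-\overline Y^\top\widehat\Sigma^{-1}Y_l$. Then $\sum_l\pi_l^\circ Y_l=0$ and $|M\pi^\circ_l-1|\le CM^{-\alpha/10}=o(1/i)$.

Finally, by (3.2), $\overline A_l$ differs from $\mathcal J_1(h_1)v_1Y_{l,1}$ by at most $n^{-\min(\alpha,1/2)+o(1)}$. Since $\widehat\Sigma_{11}\in[1/2,3/2]$, the last assertion follows. ∎

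## 4. Rigidity of the product moments

The learner cannot see $X$, but can compute the products

$$
F^{\mathbf t}=A_{t_1}\cdots A_{t_j},\qquad\mathbf t=(t_1,\dots,t_j),
$$

and their time shifts. We show that these products and the two anchors certify that $\mu$ is small.

### 4.1. Diagram polynomials

Fix an integer $K\ge2$. For an even function $\varrho$, put

$$
\varrho_{d,d'}(x)=\sum_{a=0}^d\sum_{a'=0}^{d'}(-1)^{a+a'}\binom da\binom{d'}{a'}\varrho(x-a+a').
$$

Then $\varrho_{d,d'}(x)=\varrho_{d',d}(-x)$. If $\varrho$ is the covariance of a sequence $S$, this is $\operatorname{Cov}(\Delta^dS_x,\Delta^{d'}S_0)$.

An *array* is a family of real numbers $c_{\mathbf d}$, indexed by $\mathbf d\in\{0,\dots,K-1\}^q$ for $0\le q\le K$. It is required to be symmetric in the entries of $\mathbf d$ and to satisfy

$$
c_\varnothing=0,\qquad c_{(0)}=1,\qquad c_{(d)}=0\quad(d\ge1).\tag{4.1}
$$

A *diagram* $G$ on the vertices $1,\dots,j$ is an ordered list of $|G|$ edges $(u,v,d,d')$, with $u<v$ and $0\le d,d'<K$. Repetitions are allowed. Such an edge carries the label $d$ at $u$ and $d'$ at $v$. Let $\mathbf d_G(u)$ be the list of labels at $u$, and define

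$$
\mathcal M(c,\varrho;\mathbf t)=\sum_{1\le|G|\le K}\frac1{|G|!}\prod_{u=1}^jc_{\mathbf d_G(u)}\prod_{(u,v,d,d')\in G}\varrho_{d,d'}(t_u-t_v).\tag{4.2}
$$

From now on, $S_t$ is the first chaos of $\mathbb E[A_t\mid X]$, and $\varrho$ is its covariance. Thus $\varrho$ is a finite combination of shifts of $\rho$, with coefficient sum $\mathcal J_1(h_1)^2>0$. By (P1), as $L\to\infty$,

$$
\sup_{|x|\ge L/2}|\varrho_{d,d'}(x)|\le C\varrho(L)L^{-d-d'},\qquad
\frac{L^d\varrho_{d,0}(Ly)}{\varrho(L)}\to\phi^{(d)}(y)\quad(y\in\mathbb Z\setminus\{0\}).\tag{4.3}
$$

Put $J(s)=\sum_{q\ge1}\mathcal J_q(h_1)s^q$, and let $[s^q]$ denote the coefficient of $s^q$.

**Lemma 4.1 (Normal form).** *Assume (P1) and (P2). There is an array $c$ such that, for fixed $j\ge2$ and $q\ge1$, as $L\to\infty$,*

$$
\mathbb EF^{\mathbf t}=\mathcal M(c,\varrho;\mathbf t)+O\bigl(\rho(L)^{K+1}+L^{-K}\bigr),\tag{4.4}
$$

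$$
\mathcal J_q(F^{\mathbf t})=[s^q]J(s)^j+O(\rho(L)),\tag{4.5}
$$

*uniformly over $\mathbf t$ with $\min_{u\ne v}|t_u-t_v|\ge L/2$.*

*Proof.* Let $\bar h(\mathbf x)=\mathbb Eh_1(\Phi(\mathbf x,\varepsilon_0))$. After shifting $X$ by $s$, the mean of $F^{\mathbf t}$ is the integral of $\prod_u\bar h(\mathbf x_u)$ against a Gaussian density. Its diagonal covariance blocks are fixed, and the other entries are $\rho(t_u-a-t_v+a')=O(\rho(L))$, with $0\le a,a'\le r$. By Section 2.2, the integral is smooth in these entries and in $s$. When the entries vanish, it equals $J(s)^j$. Differentiating in $s$ and using (2.1) proves (4.5).

Now set $s=0$ and expand to order $K$ in the same entries, with remainder $O(\rho(L)^{K+1})$. The derivative of a Gaussian density in an off-diagonal covariance equals its mixed second derivative in the two corresponding coordinates (Plackett, 1954). The Taylor polynomial therefore has the form (4.2), with labels in $\{0,\dots,r\}$, edge factors $\rho(t_u-a-t_v+a')$, and vertex factors

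$$
\beta_{\mathbf a}=\partial_{a_1}\cdots\partial_{a_q}\mathbb E\bar h(\mathbf X_0+\mathbf x)\big|_{\mathbf x=0}.
$$

Here $\beta_\varnothing=0$ and $S_t=\sum_a\beta_{(a)}X_{t-a}$.

The polynomial $Q(z)=\sum_a\beta_{(a)}z^a$ satisfies $Q(1)=\mathcal J_1(h_1)\ne0$, so it is invertible modulo $(1-z)^K$. Choose numbers $\gamma_{a,d}$ with

$$
z^a\equiv Q(z)\sum_{d<K}\gamma_{a,d}(1-z)^d\pmod{(1-z)^K}.\tag{4.6}
$$

Then $X_{t-a}-\sum_d\gamma_{a,d}\Delta^dS_t$ is a fixed finite combination of shifts of $\Delta^KX_t$. By (P1), each edge factor equals

$$
\sum_{d,d'}\gamma_{a,d}\gamma_{a',d'}\varrho_{d,d'}(t_u-t_v)+O(L^{-K}).
$$

Substitution gives (4.4), with $c_{\mathbf d}=\sum_{\mathbf a}\beta_{\mathbf a}\gamma_{a_1,d_1}\cdots\gamma_{a_q,d_q}$. To check (4.1), multiply (4.6) by $\beta_{(a)}$, sum over $a$, and cancel $Q$. ∎

### 4.2. Stars cannot imitate a constant

A *star* is a diagram in which one vertex is joined once to each of the others, with no further edges. The next lemma concerns the scaling limits of stars. It is here that three or more time points are needed.

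**Lemma 4.2 (Independence of stars).** *Let $j\ge3$. For a symmetric family $(z_{\mathbf d})$, $\mathbf d\in\{0,\dots,K-1\}^{j-1}$, put*

$$
\Psi_u(\mathbf y)=\sum_{\mathbf d=(d_v)_{v\ne u}}z_{\mathbf d}\prod_{v\ne u}\phi^{(d_v)}(y_u-y_v).
$$

*There are an integer $y_*$ and a constant $C$, depending only on $\alpha,j,K$, such that for every such family and every $\kappa\in\mathbb R$,*

$$
|\kappa|+\max_{\mathbf d}|z_{\mathbf d}|\le C\max_{\mathbf y}\Bigl|\sum_{u=1}^j\Psi_u(\mathbf y)-\kappa\Bigr|.
$$

*The last maximum is over $j$-tuples of distinct elements of $\{0,\dots,y_*\}$.*

*Proof.* The pairs $(\kappa,z)$ form a finite-dimensional space. It therefore suffices to show that $\kappa=0$ and $z=0$ if $\sum_u\Psi_u=\kappa$ on all tuples of distinct nonnegative integers.

The term indexed by $\mathbf d$ is homogeneous of negative degree $-(j-1)\alpha-\sum_vd_v$. Dilating $\mathbf y$ by positive integers shows that $\kappa=0$ and that each homogeneous part vanishes separately. Homogeneity, translation invariance and continuity then give $\sum_u\Psi_u=0$ on the real chamber $y_1<\dots<y_j$.

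Vary $y_1$ alone and put $x=y_2-y_1$. Each of $\Psi_1,\Psi_2$ is $x^{-\alpha}$ times a function meromorphic at $x=0$, whereas the other $\Psi_u$ are analytic there. Since $\alpha$ is not an integer, $\Psi_1+\Psi_2=0$ for small $x$. By analyticity, this holds throughout the chamber.

Next vary $y_3$ alone and put $x=y_3-y_2$. Now $\Psi_1$ is analytic at zero, while $\Psi_2$ is $x^{-\alpha}$ times a meromorphic function. The same argument gives $\Psi_2=0$.

Finally, $\Psi_2\prod_{v\ne2}|y_2-y_v|^\alpha$ is a polynomial in the variables $1/(y_2-y_v)$. Its coefficients are nonzero multiples of the $z_{\mathbf d}$, and it vanishes on an open set. Hence $z=0$. ∎

### 4.3. The rigidity theorem

For an integer $N\ge2$, called the *level*, and an epoch $i$, set

$$
K=N^2,\qquad L=\lceil2^{i/N}\rceil,\qquad\delta=2^{-i/2}L^2,\qquad\tau=2^{-\sqrt i}.
$$

The *test set* $\mathcal T$ consists of

- the pairs $(0,x)$ with integer $x\in[L/2,iL]$;
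- the tuples $L\mathbf y$, where $3\le j\le K+1$ and $\mathbf y$ has $j$ distinct entries in $\{0,\dots,i\}$.

A *candidate* is a pair $(c',\varrho')$. Here $c'$ is an array with entries in $[-i,i]$, and $\varrho'$ is an even function with values in $[-\tau,\tau]$ on

$$
I=\{x\in\mathbb Z:L/2-K\le|x|\le iL+K\}.
$$

We do not require $\varrho'$ to be smooth or positive definite. For fixed $N$, the true pair $(c,\varrho)$ is a candidate once $i$ is large.

**Theorem 4.3 (Rigidity).** *Assume (P1)–(P3) and fix $N\ge1/\alpha$. There is $C$ such that the following holds for all large $i$. If $\mu\in\mathbb R^k$ and a candidate $(c',\varrho')$ satisfy*

$$
\Bigl|\sum_{q=1}^k\mathcal J_q(h)\mu_q\Bigr|\le2\delta\qquad(h=h_1,h_2),\tag{4.7}
$$

$$
\Bigl|\mathcal M(c',\varrho';\mathbf t)-\mathcal M(c,\varrho;\mathbf t)-\sum_{q=1}^k\mathcal J_q(F^{\mathbf t})\mu_q\Bigr|\le2\delta\qquad(\mathbf t\in\mathcal T),\tag{4.8}
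$$

*then $\|\mu\|\le i^C\delta$.*

*Proof.* Write $x\lesssim y$ if $x\le i^Cy$ for large $i$, uniformly in $\mu$ and the candidate. Since $i^C\tau\to0$ for every $C$, the relation $x\lesssim y+\tau x$ implies $x\lesssim y$.

Choose $y_*$ so that Lemma 4.2 holds for all $3\le j\le K+1$, and take $i>y_*$. For $\mathbf d$ of length $q\in\{2,\dots,K\}$, put

$$
z_{\mathbf d}=(c'_{\mathbf d}-c_{\mathbf d})\,\varrho(L)^qL^{-d_1-\dots-d_q}.
$$

Let $e_q$ be the maximum of $|z_{\mathbf d}|$ over tuples of length $q$, and let $e=\max_qe_q$. Also put

$$
W(x)=2^{-\operatorname{dist}(|x|,[L,y_*L])},\qquad e_*=\max_{x\in I}W(x)|\varrho'(x)-\varrho(x)|,\qquad\kappa_j=\sum_{q=1}^k\mu_q[s^q]J(s)^j.
$$

*Step 1: the anchors.* The number $\kappa_j$ involves only the $\mu_q$ with $q\ge j$, and the coefficient of $\mu_j$ is $\mathcal J_1(h_1)^j\ne0$. Thus $\kappa_3,\dots,\kappa_k$ control $\mu_3,\dots,\mu_k$. Conditions (4.7), (P2) and (P3) control the remaining coordinates. Since $k<N$,

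$$
\|\mu\|\le C\Bigl(\delta+\max_{3\le j\le K+1}|\kappa_j|\Bigr).\tag{4.9}
$$

*Step 2: changing the edges.* Let $D_1=\mathcal M(c',\varrho';\mathbf t)-\mathcal M(c',\varrho;\mathbf t)$. By (4.1), diagrams with an isolated vertex contribute nothing. One-edge diagrams thus contribute only for $\mathbf t=(0,x)$, where they give $\varrho'(x)-\varrho(x)$.

In every other diagram, replace the edge factors one at a time. At least one unchanged factor remains, and it is $O(\tau)$. The total contribution of these diagrams is therefore

$$
\lesssim\tau\max_{x'}|\varrho'(x')-\varrho(x')|,\tag{4.10}
$$

where $x'$ ranges over the integers within distance $K$ of some gap $|t_u-t_v|$, $u\ne v$.

*Step 3: changing the vertices.* Let $D_2=\mathcal M(c',\varrho;\mathbf t)-\mathcal M(c,\varrho;\mathbf t)$. Replace the vertex factors one at a time. Each resulting term has one marked vertex, which carries $c'-c$. By (4.1), we may assume that its degree $q$ is at least two. By (4.3), the term is $\lesssim e_q\varrho(L)^{|G|-q}$. In particular, $|D_2|\lesssim e$.

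Terms with $|G|>q$ are $\lesssim\tau e$. If $|G|=q$, every edge meets the marked vertex. As no vertex is isolated, either $q\ge j$, or $q=j-1$ and $G$ is a star. By (4.1), a star contributes only when all its leaves carry the label zero, and their factors are then one.

Let $j\ge3$ and $\mathbf t=L\mathbf y$, with the entries of $\mathbf y$ in $\{0,\dots,y_*\}$. The orderings of the edges cancel $1/|G|!$, so by (4.3) the stars sum to

$$
\sum_u\sum_{\mathbf d}(c'_{\mathbf d}-c_{\mathbf d})\prod_{v\ne u}\varrho_{d_v,0}\bigl(L(y_u-y_v)\bigr)=\sum_u\Psi_u(\mathbf y)+o(1)\,e_{j-1}.\tag{4.11}
$$

The $o(1)$ is uniform over candidates and carries no power of $i$.

*Step 4: three or more times.* For the same tuples, $W(x')\ge2^{-K}$ in (4.10), so $|D_1|\lesssim\tau e_*$. By (4.5), the sum over $q$ in (4.8) equals $\kappa_j+O(\tau\|\mu\|)$. Combine (4.8), Step 3 and Lemma 4.2, absorbing the last term of (4.11). This gives

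$$
e_{j-1}+|\kappa_j|\lesssim\delta+\tau(e+e_*+\|\mu\|)+\sum_{q=j}^Ke_q,\qquad3\le j\le K+1.
$$

The last sum is empty for $j=K+1$. Downward induction on $j$, followed by (4.9) and absorption, yields

$$
e+\|\mu\|\lesssim\delta+\tau e_*.\tag{4.12}
$$

*Step 5: two times.* For $L/2\le x\le iL$, condition (4.8) and Steps 2 and 3 give

$$
|\varrho'(x)-\varrho(x)|\lesssim\delta+\|\mu\|+e+\tau\max_{|x'-x|\le K}|\varrho'(x')-\varrho(x')|.
$$

Multiply by $W(x)$, and use $W\le1$ and $W(x)\le2^KW(x')$. At the remaining positive points of $I$, we have $W\le2^{-L/2}\le\delta$ and $|\varrho'-\varrho|\le1$. Hence $e_*\lesssim\delta+\|\mu\|+e+\tau e_*$, and the last term can be absorbed.

Substituting in (4.12) gives $e+\|\mu\|\lesssim\delta+\tau(e+\|\mu\|)$. Therefore $\|\mu\|\lesssim\delta$. ∎

## 5. The weighting rule and its learning rates

### 5.1. Construction

Call a level $N\ge2$ *active* at sample size $n$ if

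$$
iL\le b\qquad\text{and}\qquad M^{-1}\sum_{l=1}^M(\overline A_l)^2\le n^{-1/N}.
$$

For an active level, let $\Pi_{n,N}$ be the set of $\pi\in\Pi_n$ that satisfy the following two conditions.

- **Calibration:** $|P_\pi h_1|\le\delta$ and $|P_\pi h_2|\le\delta$.
- **Gaussian consistency:** some candidate satisfies $|P_\pi F^{\mathbf t}-\mathcal M(c',\varrho';\mathbf t)|\le\delta$ for all $\mathbf t\in\mathcal T$.

Only observations up to time $Mb+iL\le n$ enter these conditions. For $N=1$ and for inactive levels, put $\Pi_{n,N}=\Pi_n$.

Let $N_n$ be the largest integer not exceeding $i$ for which $\bigcap_{N\le N_n}\Pi_{n,N}$ is nonempty. Let $\widehat\pi_n$ be the lexicographically smallest point of this compact set. All conditions are semialgebraic, so $\widehat\pi_n$ is a Borel function of $(h_1(Z_t),h_2(Z_t))_{t\le n}$. It depends on nothing else.

**Theorem 5.1 (Two anchors remove all long-memory chaoses).** *Assume (P1)–(P3), and let $w_{n,t}$ be the sample weights given by $\widehat\pi_n$. For every $F$ with $\mathbb EF(Z_0)^2<\infty$,*

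$$
\Bigl|\sum_{t=1}^nw_{n,t}F(Z_t)-\mathbb EF(Z_0)\Bigr|\le n^{-1/2+o(1)}\qquad\text{almost surely}.
$$

*Proof.* Fix $N\ge1/\alpha$. By (P2) and Hölder's inequality, the products $F^{\mathbf t}$, $\mathbf t\in\mathcal T$, are bounded in $L^2$. Each has at most $(K+1)(r+1)$ Gaussian arguments. Their covariance matrices approach nonsingular block-diagonal matrices, uniformly in $\mathbf t$. Thus Lemma 3.1 applies for large $i$, with uniform constants, $\Lambda=iL+r$ and $\eta=1/N$. It gives

$$
\mathbb P\bigl(|\overline{\mathcal R(F^{\mathbf t})}_l|>\delta/2\bigr)\le2^{o(i)}L^{-2}.
$$

Epoch $i$ has at most $2^{o(i)}L$ pairs $(l,\mathbf t)$, so the union bound is summable in $i$. Also, the error in (4.4) is $o(\delta)$, because $K=N^2$ and $N\alpha\ge1$.

Together with (3.2), this shows that almost surely, for all large $n$ and all $\pi\in\Pi_n$,

$$
\begin{aligned}
\Bigl|P_\pi F^{\mathbf t}-\mathcal M(c,\varrho;\mathbf t)-\sum_{q=1}^k\mathcal J_q(F^{\mathbf t})\mu_q(\pi)\Bigr|&\le\delta\qquad(\mathbf t\in\mathcal T),\\
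\Bigl|P_\pi h-\sum_{q=1}^k\mathcal J_q(h)\mu_q(\pi)\Bigr|&\le\delta\qquad(h=h_1,h_2).
\end{aligned}\tag{5.1}
$$

Consequently, the oracle $\pi^\circ$ of Lemma 3.2 eventually lies in $\Pi_{n,N}$, with the true pair as its candidate. By the same lemma, levels $N<1/\alpha$ are eventually inactive. Since $\pi^\circ$ does not depend on the level, $N_n\to\infty$ almost surely.

Now fix $N>1/\alpha$. Eventually this level is active and $\widehat\pi_n\in\Pi_{n,N}$. Its two defining conditions and (5.1) give (4.7) and (4.8) for $\mu=\mu(\widehat\pi_n)$. By Theorem 4.3,

$$
\|\mu(\widehat\pi_n)\|\le i^C\delta=n^{-1/2+2/N+o(1)}.
$$

This holds almost surely for all such $N$. The result now follows from (3.2). ∎

### 5.2. Fewer anchors

With no anchor, take $\pi_l=1/M$. With one anchor, take the lexicographically smallest minimizer of $|P_\pi h_1|$ over $\Pi_n$.

**Proposition 5.2.** *Assume (P1), with $\nu\in\{0,1\}$ anchors. For every square-integrable $F(Z_0)$, these weights satisfy $|P_\pi F-\mathbb EF|\le n^{\mathfrak e_\nu+o(1)}$ almost surely.*

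*Proof.* For $\nu=0$, use (3.2) and (3.3). For $\nu=1$, comparison with $\pi^\circ$ gives $|P_\pi h_1|\le n^{-1/2+o(1)}$. By (3.3), $|\mu_q(\pi)|\le n^{-\alpha+o(1)}$ for $2\le q\le k$. Applying (3.2) to $h_1$ gives $|\mu_1(\pi)|\le n^{\mathfrak e_1+o(1)}$. Apply (3.2) to $F$ to finish. ∎

### 5.3. Learning error and excess risk

**Theorem 5.3 (Pathwise learning rates).** *Assume (P1) and (L1)–(L4), with $\nu\in\{0,1,2\}$ anchors, and use the corresponding weights above. Then, almost surely,*

$$
\|\widehat\theta_n-\theta_0\|\le n^{\mathfrak e_\nu+o(1)},\qquad R(\widehat\theta_n)-R(\theta_0)\le n^{2\mathfrak e_\nu+o(1)}.
$$

*Proof.* The sequence $Z$ is ergodic. The ergodic theorem, (L3) and a finite net give uniform convergence of the unweighted empirical risk on $\Theta$, and of its Hessian near $\theta_0$. By Cauchy–Schwarz and (3.1), their weighted versions differ from them uniformly by at most

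$$
\Bigl(n\sum_t(w_{n,t}-1/n)^2\Bigr)^{1/2}\Bigl(\frac1n\sum_t\Xi(Z_t)^2\Bigr)^{1/2}\longrightarrow0.
$$

Hence $\widehat\theta_n\to\theta_0$. For large $n$, the first-order condition gives

$$
\widehat\theta_n-\theta_0=-\overline V_n^{-1}\sum_tw_{n,t}g(Z_t),
$$

where $\overline V_n\to V$ is the weighted Hessian averaged over the segment from $\theta_0$ to $\widehat\theta_n$. Apply Theorem 5.1 or Proposition 5.2 to the coordinates of $g$. Taylor's formula gives the excess-risk bound. ∎

## 6. Lower bounds for all learning rules

We prove lower bounds in the same sense as the upper bounds: almost surely, in one model that does not change with $n$. Randomizing over many scales is a standard way to obtain such individual bounds; compare Antos and Lugosi (1998).

Fix a base model satisfying (P1), (P4) and (L1)–(L4), with $\Xi(Z_0)\in L^3$ and with $\nu\in\{0,1,2\}$ anchors. A *perturbation* replaces $X$ by a stationary Gaussian sequence of mean $s$ and covariance $\rho'$. Its size is $|s|+\sup|\rho'-\rho|$. Standardizing the new sequence and changing $\Phi$ accordingly gives another model of Section 2.1.

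A perturbation is *admissible* if it satisfies (P1) with the same $\alpha$, (P4), (L1)–(L4), and the same anchor assumptions. In particular, the known means are unchanged. Errors under a perturbation are measured from its own population minimizer.

Let $\mathcal J_*(F)$ be the derivative of $\mathbb EF(Z_0)$ with respect to the lag-one covariance. We impose the following nondegeneracy condition.

**(N$_\nu$)** For some coordinate $g_\circ$ of $g$, the square matrix obtained by applying the first $\nu+1$ of $\mathcal J_1,\mathcal J_2,\mathcal J_*$ to $h_1,\dots,h_\nu,g_\circ$ is nonsingular.

Thus (N$_0$) says that $\mathcal J_1(g)\ne0$, and (N$_1$) says that $\mathcal J_1(h_1)\mathcal J_2(g)\ne\mathcal J_2(h_1)\mathcal J_1(g)$.

**Theorem 6.1 (Pathwise lower bounds).** *Assume (N$_\nu$). For every learning rule $T$, there are admissible perturbations of arbitrarily small size under which, almost surely,*

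$$
\mathfrak e(T)\ge\begin{cases}-\alpha/2,&\nu=0,\\-\alpha,&\nu=1,\\-1/2,&\nu=2.\end{cases}
$$

*Proof. Step 1: a curve of window laws.* Give $\mathbf X_0$ the mean $s\mathbf 1$, add $\sigma$ to every entry of its covariance matrix, and add $\zeta$ to the entries at lag one. By (2.1) and the heat equation, the derivatives of $\mathbb EF(Z_0)$ in $s,\sigma,\zeta$ at zero are $\mathcal J_1(F),\mathcal J_2(F),\mathcal J_*(F)$.

For small parameters, the smoothness of the likelihood ratio and Hölder's inequality preserve the moment conditions in (P2), (P3) and (L3). The nonvanishing conditions persist by continuity. The risk and its Hessian near $\theta_0$ are uniformly close to the original ones, so (L1)–(L4) persist. By the implicit function theorem, the minimizer is continuously differentiable in the parameters. Its partial derivatives at zero are

$$
-V^{-1}\mathcal J_1(g),\qquad-V^{-1}\mathcal J_2(g),\qquad-V^{-1}\mathcal J_*(g).
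$$

Let $\xi$ be the $(\nu+1)$th of the parameters $s,\sigma,\zeta$, and set any later ones to zero. By (P2) and (P3), we can choose the first $\nu$ as smooth functions of $\xi$ so that the anchors stay centered. By (N$_\nu$), the resulting minimizer $\theta(\xi)$ has $\theta'(0)\ne0$. Near zero, therefore,

$$
\|\theta(\xi)-\theta(\xi')\|\ge c|\xi-\xi'|,\qquad c>0.\tag{6.1}
$$

*Step 2: stationary extensions.* Choose an even smooth function $\chi$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. By summation by parts, the Fourier transform $\widehat\chi_n$ of the sequence $\chi(x/n)$ is $O(\min(n,1/|\lambda|))$. By (P4) and Potter's bound, for large $n$,

$$
\rho(n)|\widehat\chi_n(\lambda)|\le Cf(\lambda)\qquad\text{at all frequencies}.\tag{6.2}
$$

Put $n_i=2^i$. According as $\nu=0,1,2$, define

$$
\gamma_i=i^{-2}\rho(n_i)^{1/2},\qquad\gamma_i=i^{-2}\rho(n_i),\qquad\gamma_i=i^{-2}n_i^{-1/2}.
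$$

Let $\omega_i$, $i\ge i_0$, be independent and uniform on $[0,1]$, and put $\xi=\sum_{i\ge i_0}\omega_i\gamma_i$. Use the mean $s(\xi)$ and the covariance

$$
\rho'(x)=\rho(x)+\begin{cases}0,&\nu=0,\\ \sum_{i\ge i_0}\omega_i\gamma_i\chi(x/n_i),&\nu=1,\\ \sigma(\xi)\mathbf 1_{\{|x|\le r\}}+\xi\mathbf 1_{\{|x|=1\}},&\nu=2.\end{cases}
$$

For large $i_0$, (6.2) and $\inf f>0$ show that $\rho'$ has a spectral density at least $f/2$. Its window law is the one in Step 1. Condition (P1) needs checking only for $\nu=1$. In that case, for each $d\ge0$,

$$
|\Delta^d(\rho'-\rho)(x)|\le C\sum_{n_i\ge x/3}i^{-2}\rho(n_i)n_i^{-d}=o(\rho(x)x^{-d}).
$$

The perturbation is thus admissible for every $\omega$, and its size tends to zero as $i_0\to\infty$.

*Step 3: the first $n_i$ observations do not reveal $\omega_i$.* Fix all the other coordinates of $\omega$.

Suppose first that $\nu\le1$. By (6.2), for a small constant $c_0>0$, subtracting $c_0\rho(n_i)\chi(\cdot/n_i)$ from the covariance at $\omega_i=0$ leaves a covariance. Let $X^0$ be a centered Gaussian sequence with that covariance. On the times $1-r,\dots,n_i$, the perturbed sequence has the law of $X^0+Y\mathbf 1$, where $Y$ is independent of $X^0$ and

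$$
Y\sim N\bigl(s(\xi),\ c_0\rho(n_i)+\nu\omega_i\gamma_i\bigr).
$$

Only the law of $Y$ depends on $\omega_i$. As $\omega_i$ varies, its mean changes by $o(\rho(n_i)^{1/2})$ and its variance by $o(\rho(n_i))$.

If $\nu=2$, varying $\omega_i$ changes the mean by $O(\gamma_i)$. It changes the covariance matrix by a banded matrix with entries $O(\gamma_i)$. The eigenvalues are bounded below, so the Kullback–Leibler divergence between the Gaussian laws is $O(n_i\gamma_i^2)=o(1)$.

In all three cases, the law of $(Z_1,\dots,Z_{n_i})$ is within $o(1)$ in total variation of its law at $\omega_i=0$, uniformly in $\omega$.

*Step 4: conclusion.* Under the law at $\omega_i=0$, the statistic $T_{n_i}$ is independent of $\omega_i$. For any fixed value of $T_{n_i}$, (6.1) shows that the set of $\omega_i$ with $\|T_{n_i}-\theta(\xi)\|\le\gamma_i/i$ has diameter $O(1/i)$. Under the joint law of $\omega$ and the data, Step 3 therefore gives

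$$
\mathbb P\bigl(\|T_{n_i}-\theta(\xi)\|\le\gamma_i/i\bigr)\longrightarrow0.
$$

By Fatou's lemma, the error almost surely exceeds $\gamma_i/i$ infinitely often. By Fubini's theorem, for almost every fixed $\omega$ this holds almost surely under the corresponding perturbation. The three choices of $\gamma_i$ give the three exponents. ∎

**Corollary 6.2 (Optimal exponents).** *Fix $\alpha$, a loss and two anchors, and suppose that some base model satisfies (N$_0$), (N$_1$) and (N$_2$). For $\nu=0,1,2$, consider all models with this $\alpha$ that satisfy (P1), (L1)–(L4) and the first $\nu$ anchor assumptions. The smallest exponent that one learning rule can guarantee almost surely in all these models is the number $\mathfrak e_\nu$ in (1.2). It is attained by weighted ERM.*

*Proof.* Combine Theorems 5.3 and 6.1. For $\nu=1$ and $\alpha>1/2$, use the lower bound for two anchors. ∎

## 7. Machine-learning examples and verification of the assumptions

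Let $\varphi$ denote the standard normal density.

### 7.1. Mean and variance of one feature

**Proposition 7.1.** *Suppose that one observed feature is $U_t=\Gamma(X_{t-a})$, where $0\le a\le r$ and the unknown function $\Gamma$ is continuous and strictly increasing. Each of the following supplies anchors satisfying (P2) and (P3):*

1. *the mean and variance of $U_0$, if it has moments of all orders;*
2. *two distinct quantiles of $U_0$ at levels in $(0,1)$.*

*Proof.* In the first case, take the centered versions of $U$ and $U^2$. For $F=\Gamma$ or $\Gamma^2$, integration by parts gives $\mathcal J_1(F)=\int\varphi\,dF$ and $\mathcal J_2(F)=\frac12\int x\varphi\,dF$. Thus $\mathcal J_1(h_1)>0$. The determinant in (P3) equals $\mathcal J_1(h_1)^2$ times the covariance of $x$ and $\Gamma(x)$ under the probability measure proportional to $\varphi\,d\Gamma$. This covariance is positive because $\Gamma$ is strictly increasing.

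In the second case, the anchors are the centered indicators of $\{X_{t-a}>x_1\}$ and $\{X_{t-a}>x_2\}$, with $x_1\ne x_2$. Here $\mathcal J_1(h_1)=\varphi(x_1)$, and the determinant is $\varphi(x_1)\varphi(x_2)(x_2-x_1)/2$. ∎

The other features and the labels may be arbitrary noisy functions of the window. In the second case, the weights are computed from a sequence taking only three values.

### 7.2. Least-squares classification of a threshold event

We return to an example of Moldavskaya (2026b). Let $U_t=X_{t-1}$ and $Y_t=\mathbf 1_{\{X_t>x_0\}}$, with $x_0\ne0$. Fit $\theta_1+\theta_2U_t$ with loss $\frac12(Y_t-\theta_1-\theta_2U_t)^2$, over a compact neighborhood of

$$
\theta_0=\bigl(\mathbb P(X_0>x_0),\ \rho(1)\varphi(x_0)\bigr).
$$

Then $V=I_2$, and the envelope can be taken polynomial. The score has coordinates $g_1=\theta_{0,1}+\theta_{0,2}U-Y$ and $g_2=Ug_1$.

For the anchors $h_1=U$ and $h_2=U^2-1$, the vectors $(\mathcal J_1,\mathcal J_2,\mathcal J_*)$ are $(1,0,0)$ and $(0,1,0)$. Moreover,

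$$
\mathcal J_1(g_1)=-(1-\rho(1))\varphi(x_0),\qquad\mathcal J_2(g_1)=-\tfrac12x_0\varphi(x_0),\qquad\mathcal J_*(g_2)=-\varphi(x_0).
$$

All three are nonzero. Under (P1) and (P4), Corollary 6.2 therefore applies and gives Table 1.

| Known means | Optimal exponent | Value at $\alpha=0.2$ |
|---|---|---|
| None | $-\alpha/2$ | $-0.1$ |
| $\mathbb EU$ | $-\min(\alpha,1/2)$ | $-0.2$ |
| $\mathbb EU$ and $\mathbb EU^2$ | $-1/2$ | $-0.5$ |

*Table 1. Optimal pathwise exponents for threshold classification when the learner does not know $\Phi$ or $\rho$. At $\alpha=0.2$, two known means remove four long-memory chaoses.*

## 8. Discussion

At the level of exponents, long memory in this model costs at most two numbers. The proof of Theorem 6.1 identifies them. A sample of length $n$ contains one Gaussian variable, of variance comparable to $\rho(n)$, that is common to all its terms. A single draw determines neither the mean nor the variance of that variable. The two anchors supply this information, and Theorem 4.3 shows that the data then determine every remaining long-memory component.

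By (3.1), the weights that achieve this are asymptotically uniform. The gain in exponent comes entirely from their dependence on the data.

The results have three limitations. They identify exponents and leave the factor $n^{o(1)}$ undetermined. The weights solve a nonconvex feasibility problem, and we make no claim about computational cost or behavior at moderate sample sizes. Finally, (P1) requires smooth variation of the covariance, which is stronger than the regular variation assumed by Moldavskaya (2026b).

It remains open whether two anchors give the exact rate $n^{-1/2}$. For a $D$-dimensional Gaussian driver with a common memory parameter, counting means and covariances suggests that $D(D+3)/2$ anchors suffice. We have not proved this.
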